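\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}
\begin{frontmatter}

\title{Fusion Inspired Channel Design with Arbitrary Covariances: A Maximum-Volume Formula and Designs Within Two Bits per Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the design of the secondary channel in a linear Gaussian two-channel system, with the aim of maximizing the information it adds about the signal of interest under a total power constraint. Wang, Wang and Scharf solved this problem when the conditional covariance of the secondary signal is a multiple of the identity. We allow any conditional covariance, any positive definite noise covariance and any number of measurements. The optimal information gain is shown to equal the largest log-volume of a parallelotope whose edges lie in explicit ellipsoids. An optimal channel matrix consists of successive-cancellation filters with waterfilled powers, and is explicit up to the choice of one orthogonal matrix. This matrix is determined for two-dimensional signals given the powers, and up to a permutation under a commutation condition that includes the earlier case. For arbitrary covariances we give two polynomial-time algorithms. One attains a fraction $(1-\varepsilon)/2$ of the optimal gain, and the other, which is randomized, loses at most two bits per measurement. Finally, it is NP-hard to bring the loss per measurement below a certain positive constant.
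\end{abstract}

\end{frontmatter}

\section{Introduction}

A signal of interest $\theta\in\R^p$ is observed through a fixed primary channel, and a correlated signal $\phi\in\R^q$ is observed through a secondary channel with $t$ outputs:
\begin{equation}\label{eq:system}
x=F\theta+u,\qquad y=G\phi+v .
\end{equation}
The signals and the noises $u,v$ are Gaussian. Wang, Wang and Scharf \cite{WWS} asked for the matrix $G$ that adds the most information about $\theta$ subject to $\tr(GG^T)\le P$. Their main theorem gives the answer when the conditional covariance $C$ of $\phi$ given $\theta$ is a multiple of the identity: signal eigenvectors are paired in order with noise eigenvectors, and the powers follow a mercury/waterfilling rule. They also note that the cases $C=0$ and $t=1$ are eigenvalue problems. For the other cases they propose gradient searches, with no bound on the distance from the optimum.

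The noiseless input $C=0$ is treated in \cite{Carson}. The mean squared error version of the problem is analyzed for white input noise in \cite{HagerLuo}, and approached numerically for structured clutter in \cite{Jain}. The strongest results we know for general $C$ come from secure communication. If $v$ is white and $t\ge q$, the gain is the secrecy rate of a degraded multiple-input-multiple-output wiretap channel, and it is concave in $G^TG$. Closed forms are then known when the optimum has full rank \cite{Fakoorian,LC1}, when the two channels share their right singular vectors \cite{LC2}, and when $q=2$ \cite{Vaezi}; a globally convergent algorithm is given in \cite{LC3}. These results do not cover $t<q$ or colored noise, either of which makes the feasible set of the corresponding covariance problem nonconvex.

In this paper we remove the assumption on $C$, while keeping $t$ and the noise covariance arbitrary. Theorem~\ref{thm:main} expresses the optimal gain as a maximum volume and gives the form of an optimal channel. What remains is a search over one $p\times p$ orthogonal matrix, however large $q$ and $t$ are. Theorem~\ref{thm:comm} reduces this search to a pairing under a commutation condition, and the theorem of \cite{WWS} follows as a special case. For all covariances, Theorems~\ref{thm:half} and~\ref{thm:bits} give efficient designs with multiplicative and additive guarantees. Theorem~\ref{thm:hard} shows that the remaining search is NP-hard in general, even with an additive error proportional to $\min(p,t)$.

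Several of our tools are due to others. The upper bound selects orthonormal vectors from a chain of subspaces, as in Wielandt's minimax principle \cite{Wielandt}, and the lower bound uses successive cancellation \cite{Varanasi}. The additive algorithm applies to ellipsoids the relaxation of Nikolov and Singh \cite{NS}, together with an inequality of Gurvits \cite{Gurvits} and the Gaussian estimate of Barvinok \cite{Barvinok}. For volume maximization over finite sets of vectors, rounding algorithms appear in \cite{ESV,BansalXu,SunVondrak} and exponential inapproximability in \cite{Civril}. Our contribution is the exact equivalence between channel design and volume maximization, and its consequences for \eqref{eq:system}.

Section~\ref{sec:overview} states the problem and introduces the ellipsoids. Section~\ref{sec:solution} contains the analytical results, Section~\ref{sec:algorithms} the algorithms, and Section~\ref{sec:hard} the hardness result. Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

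\textit{Notation}: All matrices are real and logarithms are natural. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite, and $\lambda_k(X)$ is the $k$th largest eigenvalue. Covariances are written $Q_{\theta\theta}$, $Q_{\phi\theta}$, $Q_{\theta\theta|x}$, and so on. For $Z=[z_1,\ldots,z_r]$, the volume of the parallelotope with edges $z_1,\ldots,z_r$ is $\vol(z_1,\ldots,z_r)=\det(Z^TZ)^{1/2}$.

\section{Overview}\label{sec:overview}

\subsection{Problem Statement}

The model is that of \cite{WWS}:
\begin{itemize}
\item[$a1)$] The pair $(\theta,\phi)$ is Gaussian with known covariance, and $Q_{\theta\theta}\succ0$.
\item[$a2)$] The noises are centered Gaussian vectors with known $Q_{uu}\succ0$ and $Q_{vv}\succ0$.
\item[$a3)$] The vectors $u$, $v$ and $(\theta,\phi)$ are independent.
\end{itemize}
Put
\[
K=Q_{\phi\theta}Q_{\theta\theta}^{-1}Q_{\theta\theta|x}^{1/2}\in\R^{q\times p},\qquad C=Q_{\phi\phi|\theta}\succeq0,\qquad B=C+KK^T .
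\]
The information gain $D(G)=I(\theta;x,y)-I(\theta;x)$ is
\begin{equation}\label{eq:gain}
D(G)=\tfrac12\log\det J(G),\quad J(G)=I_p+K^TG^T(GCG^T+Q_{vv})^{-1}GK ,
\end{equation}
and the problem is to attain
\begin{equation}\label{eq:problem}
D^*=\max\{D(G):\ G\in\R^{t\times q},\ \tr(GG^T)\le P\},\qquad P>0 .
\end{equation}
The gain depends on $K$ only through $KK^T$. Our results hold for every matrix $K$, so $K$ may be replaced by any other factor of $KK^T$, with $p$ its number of columns.

Write $Q_{vv}=U_v\Diag(n_1,\ldots,n_t)U_v^T$, with $U_v$ orthogonal and $0<n_1\le\cdots\le n_t$. Let $r=\min(p,t)$. An \emph{allocation} is a vector $\mathbf P=(P_1,\ldots,P_r)$ with $P_k\ge0$ and $\sum_kP_k\le P$. Given an allocation, we always write
\[
s_k=P_k/n_k .
\]

\subsection{A Geometric View of the Information Gain}

Suppose that all of $\phi$ could be measured, as $\sqrt s\,\phi$ plus white noise of unit variance. The matrix $J$ would then become $T(s)$, to which we attach an ellipsoid:
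\begin{equation}\label{eq:T}
T(s)=I_p+sK^T(I_q+sC)^{-1}K,\qquad \cE(s)=\{z\in\R^p:\ z^TT(s)^{-1}z\le1\}.
\end{equation}
Let $\xi=Q_{\theta\theta|x}^{-1/2}(\theta-\E[\theta|x])$ be the whitened error of the primary channel. Then $\cE(s)$ consists of the vectors $z$ for which this full measurement estimates $z^T\xi$ with mean squared error at most one. The ellipsoids grow with $s$ from the unit ball $\cE(0)$. Since $s/(1+cs)$ is increasing and concave and vanishes at $s=0$, we have
\begin{align}
T(\alpha s)-I_p&\succeq\alpha\,(T(s)-I_p)&&(0\le\alpha\le1),\label{eq:down}\\
T(\alpha s)&\preceq\max(1,\alpha)\,T(s)&&(\alpha\ge0).\label{eq:up}
\end{align}

A single row of $G$ with power $P_k$ and noise variance $n_k$ can estimate any one chosen functional as accurately as the full measurement at level $s_k$. Thus each row can supply one vector from its ellipsoid. The next section shows that the volume spanned by these vectors accounts exactly for the optimal gain.

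\section{Analytical Solution}\label{sec:solution}

We first compare an arbitrary channel with the full measurements.

\begin{lemma}\label{lem:flag}
Let $\tr(GG^T)\le P$. There are an allocation with $s_1\ge\cdots\ge s_r$ and subspaces $W_1,\ldots,W_r$ of $\R^p$, with $W_k$ of codimension at most $k-1$, such that
\[
z^TT(s_k)^{-1}z\le z^TJ(G)^{-1}z\qquad\text{for all }z\in W_k .
\]
\end{lemma}
Proof: See \ref{app:flag}.

Next we describe a family of channels. For an orthogonal matrix $O=[o_1,\ldots,o_p]$, define
\begin{equation}\label{eq:f}
\begin{gathered}
m_k=Ko_k,\qquad C_k=C+\sum_{j=k+1}^pm_jm_j^T,\\
f_k(s)=\log\bigl(1+s\,m_k^T(I_q+sC_k)^{-1}m_k\bigr).
\end{gathered}
\end{equation}
For an allocation $\mathbf P$, define the $t\times q$ matrix
\begin{equation}\label{eq:G}
G(O,\mathbf P)=U_v[g_1,\ldots,g_r,0,\ldots,0]^T,\qquad
g_k=\sqrt{P_k}\,\frac{(I_q+s_kC_k)^{-1}m_k}{\|(I_q+s_kC_k)^{-1}m_k\|},
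\end{equation}
with $g_k=0$ if $m_k=0$. This matrix satisfies the power constraint.

\begin{Theorem}\label{thm:main}
For every $C\succeq0$, every $Q_{vv}\succ0$ and all dimensions $p,q,t$,
\begin{align}
D^*&=\max_{\mathbf P}\ \max_{z_k\in\cE(s_k)}\ \log\vol(z_1,\ldots,z_r)\label{eq:volume}\\
&=\max_{O}\ \max_{\mathbf P}\ \frac12\sum_{k=1}^rf_k(s_k).\label{eq:rotation}
\end{align}
Both maxima are attained at an allocation with $s_1\ge\cdots\ge s_r$. Moreover:
\begin{enumerate}
\item[(i)] If $(O,\mathbf P)$ attains \eqref{eq:rotation}, then $G(O,\mathbf P)$ solves \eqref{eq:problem}.
\item[(ii)] For any $O$ and $\mathbf P$, and any $z_k\in\cE(s_k)\cap\spn(o_1,\ldots,o_k)$,
\[
D(G(O,\mathbf P))\ge\frac12\sum_{k=1}^rf_k(s_k)\ge\log\vol(z_1,\ldots,z_r).
\]
\item[(iii)] For fixed $O$ with $m_1,\ldots,m_r$ not all zero, the best allocation in \eqref{eq:rotation} is determined by
\begin{equation}\label{eq:water}
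P_k=0\ \text{ if }\|m_k\|^2\le2\mu n_k,\qquad f_k'(P_k/n_k)=2\mu n_k\ \text{ otherwise},
\end{equation}
where $\mu>0$ is chosen so that $\sum_kP_k=P$.
\end{enumerate}
\end{Theorem}
Proof: See \ref{app:main}.

The design has three parts. The matrix $O$ splits $\xi$ into independent components $o_k^T\xi$. The vector $g_k$ is the best filter for the $k$th component when the earlier components are known and the later ones count as interference. Finally, $U_v$ sends the $k$th filter output along the $k$th quietest noise direction, and \eqref{eq:water} fills vessels whose bases have heights $2n_k/\|m_k\|^2$. In contrast with the case $C=\sigma^2I_q$, the filter directions generally change with the power.

\begin{example}
Let $p=2$ and $t\ge2$, as for one complex scattering coefficient, and let $q$, $C$ and $Q_{vv}$ be arbitrary. By \eqref{eq:schur} below,
\[
e^{f_1(s_1)+f_2(s_2)}=\det T(s_1)\,\frac{o_2^TT(s_2)o_2}{o_2^TT(s_1)o_2}.
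\]
The best $o_2$ is therefore a leading generalized eigenvector of a pair of $2\times2$ matrices, and only a scalar search is left:
\[
D^*=\max_{P_1+P_2=P}\tfrac12\log\bigl[\det T(s_1)\ \lambda_1\bigl(T(s_1)^{-1/2}T(s_2)T(s_1)^{-1/2}\bigr)\bigr].
\]
\end{example}

In higher dimensions, $O$ can be identified when the ellipsoids have common axes.

\begin{Theorem}\label{thm:comm}
Suppose that the matrices $T(s)$, $s\ge0$, commute with one another. Write $T(s)=\sum_{j=1}^p\chi_j(s)w_jw_j^T$ with $w_1,\ldots,w_p$ orthonormal. Then
\begin{equation}\label{eq:pairing}
D^*=\max_{\pi}\ \max_{\mathbf P}\ \frac12\sum_{k=1}^r\log\chi_{\pi(k)}(s_k),
\end{equation}
where $\pi$ runs over the permutations of $\{1,\ldots,p\}$. At a maximizer, the channel \eqref{eq:G} with $o_k=w_{\pi(k)}$ is optimal, and $g_k$ is a multiple of $(I_q+s_kC)^{-1}Kw_{\pi(k)}$.
\end{Theorem}

\begin{corollary}\label{cor:comm}
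Suppose that $KK^T\ne0$ commutes with $C$. Let $u_1,\ldots,u_\rho$ be an orthonormal basis of the range of $K$ with $KK^Tu_j=a_ju_j$ and $Cu_j=c_ju_j$, and take $r=\min(\rho,t)$. For some permutation $\pi$, an optimal channel has $g_k=\sqrt{P_k}\,u_{\pi(k)}$ and
\begin{equation}\label{eq:closed}
P_k=\frac{2n_k\max(\nu-1,0)}{a+2c+\sqrt{a^2+4c(a+c)\nu}},\qquad a=a_{\pi(k)},\quad c=c_{\pi(k)},\quad \nu=\frac{a}{2\mu n_k},
\end{equation}
where $\mu>0$ solves $\sum_kP_k=P$. If $a_j$ is nonincreasing in $j$ and $c_j(1+c_j/a_j)$ is nondecreasing in $j$, then $\pi$ may be taken to be the identity.
\end{corollary}
Proofs: See \ref{app:comm}.

When $C=\sigma^2I_q$, sorting the $a_j$ makes the last condition hold, and the corollary becomes Theorem~1 of \cite{WWS}, with no need for distinct eigenvalues. For white noise and $t\ge q$, the corollary is the known wiretap solution \cite{LC2}. The appearance of a pairing recalls Fiedler's bound for the determinant of a sum \cite{Fiedler}. Theorem~\ref{thm:comm} also covers covariances that do not commute.

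\begin{example}
Let $Q_{\theta\theta|x}$ be diagonal, and let each $\theta_j$ be seen by its own group of sensors, $\phi^{(j)}=b_j\theta_j+\tau^{(j)}$. The noise vectors $\tau^{(j)}$ are independent of $\theta$ and of each other, and have arbitrary covariances $C^{(j)}$. Then every $T(s)$ is diagonal, although $KK^T$ and $C$ commute only if each nonzero $b_j$ is an eigenvector of $C^{(j)}$. By Theorem~\ref{thm:comm}, it is optimal for each filter $g_k$ to use a single group $j$, in the direction $(I+s_kC^{(j)})^{-1}b_j$.
\end{example}

\section{Numerical Algorithms}\label{sec:algorithms}

Both algorithms apply to arbitrary $C$, $Q_{vv}$ and $t$. In counting operations we treat eigendecompositions, elementary functions and Gaussian samples as exact. Polynomial time means polynomial in $p,q,t$ and $\log\lambda_1(T(P/n_1))$, and in $1/\varepsilon$ where $\varepsilon$ appears.

\subsection{Spectral Algorithm}

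The first algorithm chooses the powers from eigenvalues alone and then builds $O$ one column at a time. Define
\[
L(\mathbf P)=\frac12\sum_{k=1}^r\log\lambda_k(T(s_k)),\qquad L^*=\max_{\mathbf P}L(\mathbf P).
\]
\begin{center}
\begin{tabular}{p{0.92\textwidth}}
\hline
Algorithm: Spectral Design\\
\hline
{\bf Input:} $K$, $C$, $Q_{vv}$, $P$, and $\varepsilon\in(0,1)$.\\
1. By dynamic programming over $k$ and the power used, maximize $L(\mathbf P)$ over allocations whose entries are multiples of $P/\lceil r/\varepsilon\rceil$.\\
2. For $k=1,\ldots,r$, let $o_k$ maximize $o^TT(s_k)o$ over unit vectors orthogonal to $o_1,\ldots,o_{k-1}$. Complete these vectors to an orthogonal matrix $O$.\\
{\bf Output:} $G(O,\mathbf P)$.\\
\hline
\end{tabular}
\end{center}

\begin{Theorem}\label{thm:half}
We have $L^*\le D^*\le2L^*$. The spectral algorithm runs in polynomial time, and its output satisfies
\[
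D(G)\ge(1-\varepsilon)L^*\ge\frac{1-\varepsilon}{2}\,D^* .
\]
\end{Theorem}
Proof: See \ref{app:half}.

\subsection{Gaussian Rounding Algorithm}

When the gain is large, an additive guarantee is more useful. Fix the equal allocation $P_k=P/r$ and put $T_k=T(s_k)$. We relax each edge $z_k$ to a covariance matrix $S_k$. Let $E_r(X)$ be the sum of the $r\times r$ principal minors of $X$. Following \cite{NS}, define
\begin{equation}\label{eq:relax}
R(S_1,\ldots,S_r)=\inf_{\eta_1+\cdots+\eta_r=0}\ \log E_r\Bigl(\sum_{k=1}^re^{\eta_k}S_k\Bigr).
\end{equation}
\begin{center}
\begin{tabular}{p{0.92\textwidth}}
\hline
Algorithm: Gaussian Rounding\\
\hline
{\bf Input:} $K$, $C$, $Q_{vv}$, $P$.\\
1. Maximize the concave function $R$, to within $1/200$, subject to $S_k\succeq T_k/(100p)$ and $\tr(T_k^{-1}S_k)\le1$ for all $k$.\\
2. Draw independent vectors $\zeta_k\sim N(0,S_k)$, $k=1,\ldots,r$.\\
3. Apply Gram--Schmidt to $\zeta_1,\ldots,\zeta_r$, and complete the result to an orthogonal matrix $O$.\\
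{\bf Output:} $G(O,\mathbf P)$ with $P_k=P/r$.\\
\hline
\end{tabular}
\end{center}

\begin{Theorem}\label{thm:bits}
The Gaussian rounding algorithm runs in polynomial time, and its output satisfies
\[
\E\,D(G)\ge D^*-1.33\,r .
\]
With probability at least $1-0.96^N$, the best of $N$ independent outputs is within $2r\log2$ nats, that is $2\min(p,t)$ bits, of $D^*$.
\end{Theorem}
Proof: See \ref{app:bits}.

The bound on the loss does not depend on the power, on $q$, or on any of the covariances.

\section{Discussion on the Complexity of Exact Design}\label{sec:hard}

Formula \eqref{eq:rotation} still contains a maximization over $O$, and Theorem~\ref{thm:bits} loses a constant per measurement. The next result explains both features.

\begin{Theorem}\label{thm:hard}
There is an absolute constant $\delta>0$ such that, for rational data written in binary, it is NP-hard to compute $D^*$ to within $\delta r$. It is also NP-hard to find a feasible $G$ with $D(G)\ge D^*-\delta r$. This holds even when $F=0$, $Q_{\theta\theta}=I_p$, $r=t$, and $C$ and $Q_{vv}$ are diagonal.
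\end{Theorem}
Proof: See \ref{app:hard}.

Unless $\mathrm P=\mathrm{NP}$, the theorem of \cite{WWS} therefore has no extension to all covariances that can be evaluated in polynomial time. Unless NP has randomized polynomial-time algorithms, the order $r$ of the loss in Theorem~\ref{thm:bits} cannot be improved. The hard instances use variances that are exponentially far apart, and we make no hardness claim for well-conditioned data.

\section{Conclusions}\label{sec:conclusion}

For arbitrary covariances, designing the secondary channel is equivalent to maximizing the volume of a parallelotope with edges in the ellipsoids $\cE(P_k/n_k)$. This equivalence gives the form of an optimal channel, and explicit solutions beyond the isotropic case. It also shows that the worst-case loss of efficient design is of order $\min(p,t)$, under a standard complexity assumption. The best constants in the additive and multiplicative guarantees remain open.

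\appendix

\section{Proof of Lemma~\ref{lem:flag}}\label{app:flag}

Let $H=Q_{vv}^{-1/2}G$, and let $s_1\ge\cdots\ge s_t\ge0$ be the eigenvalues of $HH^T$, with orthonormal eigenvectors $d_1,\ldots,d_t$. The trace of a product of two symmetric matrices is at least the sum of the products of their oppositely ordered eigenvalues. Hence
\[
P\ge\tr(GG^T)=\tr(Q_{vv}HH^T)\ge\sum_{k=1}^tn_ks_k ,
\]
and $P_k=n_ks_k$, $k\le r$, is an allocation.

Write $J=J(G)$. The matrix inversion lemma gives, for $s>0$,
\begin{align*}
J^{-1}&=I_p-K^TH^T(HBH^T+I_t)^{-1}HK,\\
T(s)^{-1}&=I_p-K^T(B+s^{-1}I_q)^{-1}K .
\end{align*}
For $z\in\R^p$, put $l=(HBH^T+I_t)^{-1}HKz$ and $h=H^Tl$. Both $h^TKz$ and $h^TBh+\|l\|^2$ equal $\|z\|^2-z^TJ^{-1}z$, so
\begin{equation}\label{eq:var}
\|z\|^2-z^TJ^{-1}z=2h^TKz-h^TBh-\|l\|^2 .
\end{equation}
Let $W_k$ be the set of $z$ for which $l$ is orthogonal to $d_1,\ldots,d_{k-1}$. Since $l$ is linear in $z$, this is a subspace of codimension at most $k-1$. For $z\in W_k$ we have $\|h\|^2\le s_k\|l\|^2$.

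If $s_k>0$, the right side of \eqref{eq:var} is therefore at most
\begin{align*}
2h^TKz-h^T(B+s_k^{-1}I_q)h&\le z^TK^T(B+s_k^{-1}I_q)^{-1}Kz\\
&=\|z\|^2-z^TT(s_k)^{-1}z .
\end{align*}
If $s_k=0$, then $h=0$, the right side of \eqref{eq:var} is at most zero, and $T(0)=I_p$. In both cases the claimed inequality follows. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We prove three inequalities that form a cycle.

\emph{From a channel to a parallelotope.} Let $G$ be optimal in \eqref{eq:problem}; it exists by compactness. Take the allocation and the subspaces of Lemma~\ref{lem:flag}, and write $J=J(G)$. Let $V$ be spanned by $r$ leading orthonormal eigenvectors of $J$. The matrix $J-I_p$ is positive semidefinite of rank at most $r$, so the restriction of $J$ to $V$ has determinant $\det J$.

Choose $z_r,z_{r-1},\ldots,z_1$, in this order, so that
\[
z_k\in V\cap W_k,\qquad z_k^TJ^{-1}z_j=0\ \ (j>k),\qquad z_k^TJ^{-1}z_k=1 .
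\]
This is possible because $\dim(V\cap W_k)\ge r-k+1$ and there are $r-k$ orthogonality conditions. By Lemma~\ref{lem:flag}, $z_k\in\cE(s_k)$. With $Z=[z_1,\ldots,z_r]$, the columns of $Y=J^{-1/2}Z$ form an orthonormal basis of $V$. Thus $\det(Z^TZ)=\det(Y^TJY)=\det J$, that is,
\begin{equation}\label{eq:step1}
\log\vol(z_1,\ldots,z_r)=D^* .
\end{equation}

\emph{From a parallelotope to an orthogonal matrix.} Fix any orthogonal $O$, and let $O_k=[o_k,\ldots,o_p]$. Since $KO_kO_k^TK^T=C_{k-1}-C$, the identity $\det(I+XY)=\det(I+YX)$ gives
\[
\det(O_k^TT(s)O_k)=\frac{\det(I_q+sC_{k-1})}{\det(I_q+sC)} .
\]
This includes $k=p+1$ if the empty determinant is one. Dividing consecutive terms and using $C_{k-1}=C_k+m_km_k^T$, we obtain
\begin{equation}\label{eq:schur}
e^{f_k(s)}=\frac{\det(O_k^TT(s)O_k)}{\det(O_{k+1}^TT(s)O_{k+1})}
=\min_{w\in o_k+\spn(o_{k+1},\ldots,o_p)}w^TT(s)w .
\end{equation}
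The second equality is the variational formula for a Schur complement.

Now take any allocation and any $z_k\in\cE(s_k)\cap\spn(o_1,\ldots,o_k)$. For every $w$ in \eqref{eq:schur}, the Cauchy--Schwarz inequality gives $(o_k^Tz_k)^2=(w^Tz_k)^2\le w^TT(s_k)w$. Therefore
\begin{equation}\label{eq:step2}
\log\vol(z_1,\ldots,z_r)=\sum_{k=1}^r\log|o_k^Tz_k|\le\frac12\sum_{k=1}^rf_k(s_k).
\end{equation}
By the QR factorization, every tuple $z_1,\ldots,z_r$ satisfies the span condition for some $O$.

\emph{From an orthogonal matrix to a channel.} Let $G=G(O,\mathbf P)$. Take independent $\xi\sim N(0,I_p)$, $\tau\sim N(0,C)$ and $v\sim N(0,Q_{vv})$, and put $\tilde y=U_v^T(G(K\xi+\tau)+v)$. By \eqref{eq:gain}, $D(G)=I(\xi;\tilde y)$. The variables $\xi_k=o_k^T\xi$ are independent standard normals, and $K\xi=\sum_jm_j\xi_j$. The chain rule gives
\[
D(G)\ge\sum_{k=1}^rI(\xi_k;\tilde y_k\mid\xi_1,\ldots,\xi_{k-1})
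=\frac12\sum_{k=1}^r\log\Bigl(1+\frac{(g_k^Tm_k)^2}{g_k^TC_kg_k+n_k}\Bigr).
\]
If $g_k\ne0$, then $n_k=\|g_k\|^2/s_k$, so the denominator is $g_k^T(I_q+s_kC_k)g_k/s_k$. Substituting \eqref{eq:G} shows that the $k$th logarithm equals $f_k(s_k)$. If $g_k=0$, both vanish. Hence
\begin{equation}\label{eq:step3}
\frac12\sum_{k=1}^rf_k(s_k)\le D(G(O,\mathbf P))\le D^* .
\end{equation}
Relations \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} prove \eqref{eq:volume}, \eqref{eq:rotation}, (i) and (ii). They also show that the ordered allocation of the first step attains both maxima.

For (iii), diagonalize $C_k$. Then $e^{f_k(s)}-1$ is a nonnegative combination of functions $s/(1+cs)$ with $c\ge0$. If $m_k\ne0$, it follows that $f_k$ is strictly increasing and strictly concave, with $f_k'(0)=\|m_k\|^2$ and $f_k'(s)\to0$ as $s\to\infty$. If $m_k=0$, then $f_k=0$. The maximization over $\mathbf P$ is thus a concave program, and \eqref{eq:water} is its Karush--Kuhn--Tucker condition. \qed

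\section{Proofs of Theorem~\ref{thm:comm} and Corollary~\ref{cor:comm}}\label{app:comm}

Take a maximizer of \eqref{eq:volume} with $s_1\ge\cdots\ge s_r$. For $r<k\le p$, set $s_k=0$, and choose the vectors $z_k$ orthonormal and orthogonal to $z_1,\ldots,z_r$. Then $z_k\in\cE(s_k)$ for all $k\le p$, and $Z=[z_1,\ldots,z_p]$ satisfies $(\det Z)^2=e^{2D^*}$.

Apply linear programming duality to the assignment problem with weights $\log\chi_j(s_k)$. It gives positive numbers $\alpha_j,\beta_k$ with
\[
\chi_j(s_k)\le\alpha_j\beta_k\ \text{ for all }j,k,\qquad
\prod_j\alpha_j\prod_k\beta_k=\max_\pi\prod_{k=1}^p\chi_{\pi(k)}(s_k).
\]
Let $\Gamma=\sum_j\alpha_jw_jw_j^T$. Then $T(s_k)\preceq\beta_k\Gamma$, so $z_k^T\Gamma^{-1}z_k\le\beta_k$. By Hadamard's inequality and $\chi_j(0)=1$,
\begin{equation}\label{eq:assign}
e^{2D^*}=\det\Gamma\,\det(Z^T\Gamma^{-1}Z)\le\prod_j\alpha_j\prod_k\beta_k=\max_\pi\prod_{k=1}^r\chi_{\pi(k)}(s_k).
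\end{equation}

Conversely, if $o_k=w_{\pi(k)}$, then $f_k=\log\chi_{\pi(k)}$ by \eqref{eq:schur}. Theorem~\ref{thm:main} now gives \eqref{eq:pairing} and the optimality of the channel. For $s>0$ and $j\ne k$, the relation $o_j^TT(s)o_k=0$ says that $m_j^T(I_q+sC)^{-1}m_k=0$. Hence $(I_q+sC_k)^{-1}m_k=(I_q+sC)^{-1}m_k$, which completes the proof of Theorem~\ref{thm:comm}.

For the corollary, replace $K$ by $[\sqrt{a_1}u_1,\ldots,\sqrt{a_\rho}u_\rho]$. Then $T(s)$ is diagonal with entries $\chi_j(s)=1+a_js/(1+c_js)$, and $g_k=\sqrt{P_k}\,u_{\pi(k)}$. Differentiation gives
\begin{equation}\label{eq:deriv}
\frac1{(\log\chi_j)'(s)}=\frac1{a_j}+\Bigl(1+\frac{2c_j}{a_j}\Bigr)s+c_j\Bigl(1+\frac{c_j}{a_j}\Bigr)s^2 .
\end{equation}
For an active row, \eqref{eq:water} therefore reads $1+(a+2c)s_k+c(a+c)s_k^2=\nu$. Its positive root gives \eqref{eq:closed}.

Under the ordering condition, the first and last coefficients in \eqref{eq:deriv} are nondecreasing in $j$. So is their product $(c_j/a_j)(1+c_j/a_j)$, and hence so is the middle coefficient. Thus $\log\chi_i-\log\chi_j$ is nondecreasing in $s$ whenever $i<j$. Since $s_1\ge\cdots\ge s_\rho$, exchanging an inverted pair of $\pi$ does not decrease $\prod_k\chi_{\pi(k)}(s_k)$. The identity therefore attains the maximum in \eqref{eq:assign}. \qed

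\section{Proof of Theorem~\ref{thm:half}}\label{app:half}

Run step 2 with any allocation. Then $o_k$ is a leading eigenvector of the compression of $T(s_k)$ to $\spn(o_k,\ldots,o_p)$. By \eqref{eq:schur}, $e^{f_k(s_k)}$ is the largest eigenvalue of this compression, which is at least $\lambda_k(T(s_k))$ by the Courant--Fischer theorem. So $D(G(O,\mathbf P))\ge L(\mathbf P)$ by Theorem~\ref{thm:main}(ii). In particular, $D^*\ge L^*$.

For the upper bound, apply Lemma~\ref{lem:flag} to an optimal $G$, and write $J=J(G)$. Intersect $W_k$ with the orthogonal complement of $k-1$ leading eigenvectors of $T(s_k)$. The intersection has codimension at most $2k-2$, and on it
\[
z^TJ^{-1}z\ge z^TT(s_k)^{-1}z\ge\|z\|^2/\lambda_k(T(s_k)).
\]
By Courant--Fischer, $\lambda_i(J)\le\lambda_k(T(s_k))$ for $i\ge2k-1$. Taking $k=\lceil i/2\rceil$, and noting that $T(s)\succeq I_p$, we get
\[
D^*=\frac12\sum_{i=1}^r\log\lambda_i(J)\le\sum_{k=1}^r\log\lambda_k(T(s_k))\le2L^* .
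\]

Finally, let $\mathbf P^*$ attain $L^*$, and round each $(1-\varepsilon)P_k^*$ up to the grid. The total is at most $(1-\varepsilon)P+rP/\lceil r/\varepsilon\rceil\le P$. By \eqref{eq:down} and concavity of the logarithm,
\[
\log\lambda_k(T((1-\varepsilon)s))\ge(1-\varepsilon)\log\lambda_k(T(s)).
\]
Since $T$ is nondecreasing, step 1 finds an allocation with $L(\mathbf P)\ge(1-\varepsilon)L^*$. The algorithm uses $O(r^2/\varepsilon)$ eigendecompositions, and the dynamic program takes $O(r^3/\varepsilon^2)$ operations. \qed

\section{Proof of Theorem~\ref{thm:bits}}\label{app:bits}

We use the following result of Gurvits \cite[Corollary~2.5]{Gurvits}. Let $\Psi$ be a homogeneous polynomial of degree $r$ in $w_1,\ldots,w_r$ with nonnegative coefficients, which does not vanish when all $w_k$ have positive real part. Then the coefficient of $w_1\cdots w_r$ in $\Psi$ is at least
\[
\frac{r!}{r^r}\,\inf\{\Psi(w):\ w_k>0,\ w_1\cdots w_r=1\}.
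\]

\emph{Equal powers.} Let $\Omega$ be the maximum of $\vol(z_1,\ldots,z_r)^2$ subject to $z_k^TT_k^{-1}z_k\le1$. Let $\mathbf P^*$ attain \eqref{eq:volume}, and put $\alpha_k=rP_k^*/P$. By \eqref{eq:up}, $T(P_k^*/n_k)\preceq\max(1,\alpha_k)T_k$. Since $\log\max(1,\alpha)\le\alpha/e$ and $\sum_k\alpha_k\le r$,
\begin{equation}\label{eq:equal}
2D^*\le\log\Omega+r/e .
\end{equation}

\emph{The relaxation.} Let $z_1,\ldots,z_r$ attain $\Omega$. The matrices $0.99\,z_kz_k^T+T_k/(100p)$ are feasible in step 1. The function $E_r$ is monotone on positive semidefinite matrices, and for any vectors $z_k$,
\begin{equation}\label{eq:rankone}
E_r\Bigl(\sum_kw_kz_kz_k^T\Bigr)=w_1\cdots w_r\vol(z_1,\ldots,z_r)^2 .
\end{equation}
The matrices $S=(S_1,\ldots,S_r)$ found in step 1 therefore satisfy
\begin{equation}\label{eq:R}
R(S)\ge\log\Omega+r\log0.99-1/200\ge\log\Omega-0.02\,r .
\end{equation}

\emph{The expected squared volume.} Put $\Psi(w)=E_r(\sum_kw_kS_k)$. Writing each $S_k$ as a sum of positive semidefinite matrices of rank one, we see from the Cauchy--Binet formula that $\Psi$ has nonnegative coefficients. If all $w_k$ have positive real part, then $\sum_kw_kS_k$ has positive definite Hermitian part. All roots of $\lambda\mapsto\det(\lambda I_p+\sum_kw_kS_k)$ then lie in the open left half-plane. By the Gauss--Lucas theorem, so do the roots of its derivative of order $p-r$. The value of this derivative at zero is $(p-r)!\,\Psi(w)$, so $\Psi(w)\ne0$.

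The coefficient of $w_1\cdots w_r$ in $\Psi$ is linear in each $S_k=\E\,\zeta_k\zeta_k^T$. By \eqref{eq:rankone} and independence, it equals $\E\vol(\zeta_1,\ldots,\zeta_r)^2$. Gurvits' inequality and $r!/r^r\ge e^{-r}$ give
\begin{equation}\label{eq:gurvits}
\log\E\vol(\zeta_1,\ldots,\zeta_r)^2\ge R(S)-r .
\end{equation}

\emph{The expected log-volume.} This step follows \cite{Barvinok}. Let $\Phi$ be a positive semidefinite quadratic form in a centered Gaussian vector, with $\E\Phi>0$. Then $\Phi/\E\Phi$ is a convex combination of squares of standard normal variables. The logarithm of such a square has mean $-\gamma-\log2>-1.271$, where $\gamma$ is Euler's constant. By concavity, $\E\log\Phi\ge\log\E\Phi-1.271$.

Let $\Phi_k=\E[\vol(\zeta_1,\ldots,\zeta_r)^2\mid\zeta_1,\ldots,\zeta_k]$, which is positive almost surely. Given $\zeta_1,\ldots,\zeta_{k-1}$, it is a positive semidefinite quadratic form in $\zeta_k$ with mean $\Phi_{k-1}$. Applying the bound $r$ times and using \eqref{eq:gurvits}, we get
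\begin{equation}\label{eq:logvol}
\E\log\vol(\zeta_1,\ldots,\zeta_r)^2\ge R(S)-2.271\,r .
\end{equation}

\emph{The information gain.} The vector $\zeta_k/(\zeta_k^TT_k^{-1}\zeta_k)^{1/2}$ lies in $\cE(s_k)\cap\spn(o_1,\ldots,o_k)$. By Jensen's inequality, $\E\log(\zeta_k^TT_k^{-1}\zeta_k)\le\log\tr(T_k^{-1}S_k)\le0$. Theorem~\ref{thm:main}(ii), together with \eqref{eq:equal}, \eqref{eq:R} and \eqref{eq:logvol}, yields
\[
2\,\E D(G)\ge2D^*-(1/e+0.02+2.271)\,r\ge2D^*-2.66\,r .
\]
The loss $D^*-D(G)$ is nonnegative. By Markov's inequality, it exceeds $2r\log2$ with probability at most $1.33/(2\log2)<0.96$.

\emph{Running time.} Only step 1 needs attention. The function $\log E_r$ is concave on positive definite matrices \cite{Garding}, so $R$ is an infimum of concave functions and is concave. The inner objective $\log\Psi(e^{\eta_1},\ldots,e^{\eta_r})$ is convex in $\eta$, because $\Psi$ has nonnegative coefficients. It is $r$-Lipschitz in the maximum norm.

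Let $\Lambda=\lambda_1(T(P/n_1))$. Feasible matrices satisfy $I_p/(100p)\preceq S_k\preceq\Lambda I_p$. Hence
\[
\Psi(e^{\eta_1},\ldots,e^{\eta_r})\ge\bigl(e^{\max_k\eta_k}/(100p)\bigr)^r,\qquad \Psi(1,\ldots,1)\le(pr\Lambda)^r ,
\]
and the infimum in \eqref{eq:relax} may be restricted to $|\eta_k|\le r\log(100p^2r\Lambda)$. In the norm $\max_k\|S_k\|_2$, the feasible set of step 1 lies in a ball of radius $\Lambda$ and contains the ball of radius $1/(4p)$ about $(T_k/(2p))_k$. On this set $R$ is $100pr$-Lipschitz, by monotonicity and homogeneity of $E_r$. The ellipsoid method \cite{GLS} therefore evaluates $R$, and then maximizes it, to the required accuracy in polynomial time. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Consider Boolean formulas in conjunctive normal form in which each clause involves exactly three distinct variables and each variable occurs in exactly five clauses. Feige \cite{Feige} proved that, for some $\varepsilon_0\in(0,1)$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses. Call the latter formulas \emph{bad}.

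\emph{Subspaces.} Take such a formula with $m$ clauses and $3m/5$ variables. Introduce a coordinate vector $e_{\Delta,l}$ for each clause $\Delta$ and each literal $l$ in it, and a coordinate vector $e_{i,b}$ for each variable $i$ and truth value $b\in\{0,1\}$. These span $\R^p$ with $p=21m/5$. Let $d_{i,b}$ be the sum of $e_{i,b}$ and all those $e_{\Delta,l}$ for which $l$ is a literal of the variable $i$ that the value $b$ makes false. The vectors $d_{i,b}$ have disjoint supports, and $\|d_{i,b}\|^2\le6$.

Assign the subspace $\spn(d_{i,0},d_{i,1})$ to each variable $i$, and the subspace $\spn(e_{\Delta,l}:l\in\Delta)$ to each clause $\Delta$. List these subspaces as $V_1,\ldots,V_t$, where $t=8m/5=r$. Their orthogonal projectors $\Pi_1,\ldots,\Pi_t$ are rational.

If the formula has a satisfying assignment $(b_i)$, choose $d_{i,b_i}/\|d_{i,b_i}\|$ for each variable, and $e_{\Delta,l}$ with $l$ true for each clause. This gives orthonormal vectors $u_k\in V_k$.

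Suppose that the formula is bad, and take any unit vectors $u_k\in V_k$. For each variable $i$, let $b_i$ be a value such that its vector has squared component at least $1/2$ along $d_{i,b_i}$. This assignment violates at least $\varepsilon_0m$ clauses. In a violated clause $\Delta$, choose a literal $l$ at which the vector of $\Delta$ has squared coordinate at least $1/3$, and let $i$ be the variable of $l$. The vectors of $\Delta$ and $i$ share only the coordinate $(\Delta,l)$, which lies in the support of $d_{i,b_i}$. Their squared inner product is thus at least $\frac13\cdot\frac12\cdot\frac16=\frac1{36}$. A variable is chosen by at most five clauses, so there are at least $\varepsilon_0m/5=\varepsilon_0t/8$ disjoint pairs of this kind. Fischer's inequality for the Gram matrix gives
\begin{equation}\label{eq:bad}
\vol(u_1,\ldots,u_t)\le(35/36)^{\varepsilon_0t/16}\le e^{-\kappa t},\qquad\kappa=\varepsilon_0/576 .
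\end{equation}
By scaling, the same bound holds whenever $u_k\in V_k$ and $\|u_k\|\le1$.

\emph{The channel.} Put $\beta=8^t$, $P=t$, $q=tp$, and
\[
\rho_k=\beta^{t+1-k},\qquad n_k=\beta^{(2t+4)k},\qquad c_k=\beta^2n_k\qquad(k=1,\ldots,t).
\]
Let $Q_{vv}=\Diag(n_1,\ldots,n_t)$, let $C$ be block diagonal with blocks $c_jI_p$, and let $K$ be the vertical stack of the blocks $\sqrt{c_j}\,\rho_j\Pi_j$. These data are rational and have polynomial length. They arise from \eqref{eq:system} with $F=0$, $Q_{\theta\theta}=I_p$ and $\phi=K\theta+\tau$, where $\tau\sim N(0,C)$ is independent of $\theta$. By \eqref{eq:T},
\begin{equation}\label{eq:Thard}
T(s)=I_p+\sum_{j=1}^t\rho_j^2\,\frac{c_js}{1+c_js}\,\Pi_j .
\end{equation}
Write $D_0=\sum_k\log\rho_k$.

If the formula is satisfiable, take $P_k=1$ and $z_k=\rho_k(1+\beta^{-2})^{-1/2}u_k$, with the orthonormal vectors $u_k$ found above. Then $z_kz_k^T\preceq T(s_k)$, so $z_k\in\cE(s_k)$. By \eqref{eq:volume},
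\[
D^*\ge D_0-\tfrac t2\log(1+\beta^{-2})\ge D_0-\log2 .
\]

If the formula is bad, take any allocation, so that $s_k\le t/n_k$. In \eqref{eq:Thard} at $s=s_k$, a term with $j<k$ has coefficient at most $\rho_j^2c_js_k\le t\beta^{-2}\le1$. A term with $j>k$ has coefficient at most $\rho_k^2\beta^{-2}$. Since also $1\le\rho_k^2\beta^{-2}$, we obtain
\[
T(s_k)\preceq\rho_k^2(\Pi_k+\omega^2I_p)\preceq\rho_k^2(\Pi_k+\omega I_p)^2,\qquad\omega=\sqrt t/\beta .
\]
Every $z_k\in\cE(s_k)$ therefore has the form $\rho_k(\Pi_kw_k+\omega w_k)$ with $\|w_k\|\le1$. Expand the exterior product $z_1\wedge\cdots\wedge z_t$, whose norm is the volume. Bound the term without $\omega$ by \eqref{eq:bad}, and the other terms by Hadamard's inequality. This gives
\[
\vol(z_1,\ldots,z_t)\le e^{D_0}\bigl(e^{-\kappa t}+(1+\omega)^t-1\bigr)\le2e^{D_0-\kappa t},
\]
because $(1+\omega)^t-1\le2t^{3/2}8^{-t}\le e^{-t}$. By \eqref{eq:volume}, $D^*\le D_0-\kappa t+\log2$.

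The two cases are separated by $\kappa t-\log4$. With $\delta=\kappa/4$, this exceeds $3\delta t$ for all $t$ above an absolute constant, and smaller formulas can be decided directly. An estimate of $D^*$ within $\delta t$ thus distinguishes satisfiable formulas from bad ones. A feasible $G$ with $D(G)\ge D^*-\delta t$ provides such an estimate through \eqref{eq:gain}. \qed

\end{document}
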